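# Higher-Order Sensitivities: Local Inference under Arbitrary Evidence in Bayesian Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We remove the tree assumption from the theorem of Kozlov and Singh on approximate inference at a cost independent of the size of a belief network. Consider any network of binary nodes with boundedly many parents per node, conditional probabilities bounded away from zero, and sensitivities to the parents that sum to at most $\alpha<1$ at each node. We prove that the probability of *every* assignment to $k$ nodes is determined, within relative error $\epsilon$, by their ancestors at distance $O(\log k)+\log(1/\epsilon)/\log(1/\alpha)$. The classical contraction argument needs a distance linear in $k$. A query therefore reduces to a network of size polynomial in $k/\epsilon$, and for bounded treewidth it is answered in that time. For trees, under the original hypotheses, we lower the complexity from $O(k^2\log(k/\epsilon))$ to the optimal $O(k\log(k/\epsilon))$.

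## 1 INTRODUCTION

A belief network describes a joint distribution by a directed acyclic graph and one table of conditional probabilities per node. A query asks for the probability of one node given the values of some instantiated nodes. Answering it is *NP*-hard, exactly [Cooper, 1990] or approximately [Dagum and Luby, 1993]. When the network is very large and the query mentions only $k$ nodes, one must also ask how much of the network has to be read.

Kozlov and Singh [1995, Theorem 1] gave an answer for trees of binary nodes. If all sensitivities are below $\alpha<1$ in absolute value and all prior probabilities satisfy $p(1-p)>\eta$, then relative error $\exp(\epsilon)-1$ is attained in $O(k^2\log_\alpha(\eta\epsilon/2k))$ operations. They note an extension to polytrees in which only finitely many nodes have several parents.

The natural hypothesis for a general graph is that the sensitivities of each node to its parents sum to at most $\alpha<1$. This is the contraction condition of Dobrushin [1968] and Vasershtein [1969]. Their argument shows that discarding the ancestors beyond distance $L$ changes the probability of the evidence by at most $k\alpha^L$. That probability can be exponentially small in $k$, however. The argument thus requires $L$ of order $k$, and exponentially many nodes lie within that distance. Localized inference for Markov random fields [Chen et al., 2017] avoids this loss if the *posterior* satisfies Dobrushin's condition, but evidence can destroy that condition. This paper shows that distance of order $\log k$ is enough, with no assumption on the posterior, the loops, or the number of children.

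Section 2 fixes the notation. In Section 3 we define *higher-order sensitivities*, establish their properties, and prove the *locality theorem*, our main result. Section 4 gives two *inference algorithms*, one for general networks and one for trees. The examples in Section 5 provide lower bounds and show what happens when the hypotheses are dropped.

## 2 NOTATIONS

The nodes $V=\{1,\dots,n\}$ are numbered so that parents precede children, and take values $x_i\in\{0,1\}$. The table of node $i$ is $f_i(x)=p(x_i=1\mid x_{\mathbf{Pa}(i)})$.

For a real function $H$ on a Boolean cube, let $D_jH=H|_{x_j=1}-H|_{x_j=0}$ and $D_A=\prod_{j\in A}D_j$. We identify $H$ with its multilinear polynomial, in which $x^A=\prod_{j\in A}x_j$ has coefficient $D_AH(0)$. If $H\not\equiv0$, then at any point $x$ the degree of $H$ is the largest $|A|$ with $D_AH(x)\neq0$.

The *sensitivity* of $i$ to a parent $j$ is $S_{ij}=\max_x|D_jf_i(x)|$. For a single parent this is the absolute value of the binary sensitivity of Kozlov and Singh. Let $d\ge1$, $0<\alpha<1$ and $0<\eta\le1/4$. A network is *$(d,\alpha,\eta)$-bounded* if every node satisfies

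$$|\mathbf{Pa}(i)|\le d,\qquad \sum_jS_{ij}\le\alpha,\qquad \eta\le f_i\le1-\eta .$$

Let $J$ consist of the query node $q$ and the instantiated nodes, and put $k=|J|$. We fix $e\in\{0,1\}^J$ and write $Z=p(x_J=e)$. In a bounded network $Z\ge\eta^k$.

The *depth* of a node is the length of a shortest directed path from it to $J$, and is infinite if there is none. A parent of a node of depth $t$ has depth at most $t+1$. An *$L$-truncation* keeps the nodes of depth at most $L$ and turns those of depth $L$ into roots with arbitrary priors. We denote its distribution by $p_L$.

An answer has *accuracy* $\epsilon$ if it is within a factor $\exp(\pm\epsilon)$ of the true posterior probability. An algorithm can read a node's parents and table, attach a mark to a node, and do arithmetic, each at unit cost. No preprocessing is allowed.

We use two standard facts about a nonzero polynomial $H$ of degree $m$ [Nisan and Szegedy, 1994; O'Donnell, 2014].

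**(F1)** *$H$ is nonzero on at least a fraction $2^{-m}$ of the cube.* However the variables outside a monomial of degree $m$ are fixed, a nonzero function of $m$ variables remains.

**(F2)** *If $H$ takes values in $\{0,1\}$, it has at most $8^m$ monomials.* Its coefficients are integers, so its Fourier coefficients are multiples of $2^{-m}$. By Parseval's identity at most $4^m$ of them are nonzero, and each contributes at most $2^m$ monomials.

## 3 HIGHER-ORDER SENSITIVITIES

Throughout this section the network is $(d,\alpha,\eta)$-bounded. We define a quantity $\mathcal N_t\ge Z$ that measures how much the nodes of depth at least $t$ can affect the event $x_J=e$. We then show that $\ln(\mathcal N_t/Z)$, which starts at $O(k)$, shrinks by a constant factor with each layer. The constants are

$$z=\frac{1-\alpha}{8d},\qquad \delta=\frac{z(1-\alpha)}8,\qquad \theta_0=1-2\eta,\qquad \theta_1=\frac{z\delta}{4096}.$$

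Note that $(1+z)^d\le2$ and $\theta_1<\theta_0$.

### 3.1 DEFINITION AND CIRCUIT REPRESENTATION

The *sensitivity polynomial* of a random function $H$ on a cube is

$$\mathcal S_H(\xi)=\sum_A\Big(\max_x\Pr[D_AH(x)\ne0]\Big)\,\xi^A ,$$

with one formal variable for each argument of $H$. We write $\mathcal S_H^+$ for $\mathcal S_H$ without its constant term, and $\preceq$ for coefficientwise inequality.

A *gate* is a random Boolean function. The *true gate* of node $v$ is $\tau_v(x)=1[U_v<f_v(x)]$, where the $U_v$ are independent and uniform on $[0,1]$. Evaluating the true gates in order samples the network.

For a true gate $\Pr[D_j\tau_v(x)\ne0]\le S_{vj}$. For $j\in B$, the difference $D_B\tau_v$ is a signed sum of $2^{|B|-1}$ values of $D_j\tau_v$. Hence

$$\mathcal S^+_{\tau_v}\preceq\Lambda_v^*:=\sum_{j\in\mathbf{Pa}(v)}S_{vj}\,\xi_j\prod_{l\in\mathbf{Pa}(v)\setminus\{j\}}(1+2\xi_l).$$

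Since $(1+2z)^d\le\exp((1-\alpha)/4)\le1+(1-\alpha)/2$, we have

$$\Lambda^*_v(z,\dots,z)\le \frac{1+\alpha}2\,z=z-4\delta. \tag{1}$$

A *circuit* assigns independent gates $\tau_v(x_1,\dots,x_{v-1},s_v)$ to the nodes. Each gate may read any earlier nodes and a private free bit $s_v$, its *switch*. The formal variable of $s_v$ is $\sigma_v$. The *output* of the circuit is the random function $G(s)=1[x_J=e]$.

A *family at level $t$* consists of one circuit for each $A\subseteq V$, with output $G_A$, such that:

1. In every circuit, the nodes of depth less than $t$ have their true gates.
2. There are polynomials $\Lambda_v(\xi_1,\dots,\xi_{v-1},\sigma_v)$, the same for all $A$, with $\mathcal S^+_{\tau_v}\preceq\Lambda_v$ in every circuit and with *load* $\Lambda_v(z,\dots,z,1)\le z$.

The *value* of the family is $\sum_A\Pr[D_AG_A(0)\ne0]$. Let $\mathcal N_t$ be the supremum of the values of families at level $t$. Taking the true network for every $A$ gives the value $Z$. Therefore $Z\le\mathcal N_{t+1}\le\mathcal N_t$.

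### 3.2 PROPERTIES OF HIGHER-ORDER SENSITIVITIES

The first lemma extends the rule that sensitivities multiply along a chain.

**Lemma 1** *Consider a sequence of independent gates $\tau_v$, each reading free inputs and earlier gates. Let $\mathcal S^+_{\tau_v}\preceq\Lambda_v$, where $\Lambda_v$ involves only the variables of free inputs and earlier gates. For a free input $u$, let $\Phi_u$ be its formal variable. For a gate $v$, obtain $\Phi_v$ from $\Lambda_v$ by substituting $\Phi_u$ for the variable of each $u$. If $G$, a function of the free inputs, indicates that the gates in a set $B$ take prescribed values, then*

$$\mathcal S_G\preceq\prod_{v\in B}(1+\Phi_v).$$

**Proof:** Let $H(x,x_v)$ be a random function and $\tau(x)$ an independent gate. Put

$$H'(x)=H(x,\tau(x))=H(x,0)+\tau(x)D_vH(x).$$

A difference $D_AH'(x)$ does not depend on $x_A$, so take $x_A=0$. The product rule for differences gives

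$$D_AH'(x)=(D_AH)(x,\tau(x))+\sum_{\emptyset\ne E\subseteq A}D_E\tau(x)\;D_{(A\setminus E)\cup\{v\}}H(x+1_E).$$

The left side is nonzero only if some term on the right is. Condition on $\tau$ and apply the union bound. This shows that $\mathcal S_{H'}$ is coefficientwise at most $\mathcal S_H$ with $\mathcal S_\tau^+$ substituted for $\xi_v$.

Regarded as a function of the gate values, the indicator has sensitivity polynomial $\prod_{v\in B}(1+\xi_v)$. Substitute the gates from last to first. Each is independent of the function built so far, and substitution of polynomials with nonnegative coefficients preserves $\preceq$. □

In any family, induction on $v$ gives $\Phi_v\le z$ at $\sigma=1$. The term of the value indexed by $A$ is at most the coefficient of $\sigma^A$ in $\prod_{v\in J}(1+\Phi_v)$, and this polynomial does not depend on $A$. Thus

$$\mathcal N_0\le(1+z)^k,\qquad \ln(\mathcal N_0/Z)\le k\ln(2/\eta). \tag{2}$$

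A deep node can be a descendant of a shallow one. The next lemma will limit how many shallow nodes matter through such paths.

**Lemma 2** *Let $\mathcal X\subseteq\{0,1\}^W$ be nonempty and have at most $2^m$ points. There are a collection $\mathcal Q$ of subsets of $W$, each of size at most $m$, and points $h^Q\in\{0,1\}^W$, such that every function $M$ satisfies*

$$M(x)=\sum_{Q\in\mathcal Q}D_QM(h^Q)\prod_{u\in Q}(x_u-h^Q_u)\qquad\text{for all }x\in\mathcal X.$$

**Proof:** We use induction on $|W|$, the case $W=\emptyset$ being trivial. Choose $u\in W$ and let $h$ be a most frequent value of $x_u$ in $\mathcal X$. Write

$$M(x)=M|_{x_u=h}(x)+(x_u-h)D_uM(x).$$

Expand $M|_{x_u=h}$ by induction on the projection of $\mathcal X$ to $W\setminus\{u\}$. The second term vanishes except at the points with $x_u\ne h$, of which there are at most $2^{m-1}$. If there are any, expand $D_uM$ by induction on their projection, using sets of size at most $m-1$. Give all the resulting points $h^Q$ the coordinate $h$ at $u$. □

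### 3.3 DAMPING A LAYER

Fix $t$. Let $T$ be the set of nodes of depth $t$, and $W$ the set of nodes of depth at most $t$. Let $Z_t$ be the probability of $x_J=e$ when the nodes of $T$ are replaced by independent fair bits.

For each $i\in T$ take three independent objects:

- a fair bit $y_i$;
- a bit $\chi_i$ with mean $\theta$;
- the gate $\tau_i'=1[U_i'<f_i]$, with $U_i'$ uniform on $[\eta,1-\eta]$.

The *damped gate* is $\tau'_i$ if $\chi_i=1$, and the constant $y_i$ otherwise. At $\theta=\theta_0$ it has the law of the true gate. For $\theta\le\theta_0$ its polynomial $\mathcal S^+$ is therefore at most $\Lambda_i^*$.

Fix a family at level $t+1$, and let $a(\theta)$ be its value after the gates of $T$ are damped in all its circuits. The original value is $a(\theta_0)$. Write $H_A(\chi)$ for $D_AG_A(0)$ as a function of $\chi\in\{0,1\}^T$. This random function is independent of $\chi$, and it vanishes if $A$ meets $W$. So

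$$a(\theta)=\sum_{A\subseteq V\setminus W}\Pr[H_A(\chi)\ne0].$$

**Lemma 3** *If $\theta,\theta'\in[0,\theta_0]$ and $\theta(1-\delta/4)\le\theta'\le\theta+(1-\theta)\delta/4$, then*

$$a(\theta)^2\le\mathcal N_t\,a(\theta').$$

**Proof:** In the damped gates replace $\chi_i$ by $\chi_i\oplus r_is_i$, where the $r_i$ are independent bits with mean $\delta$. The new gate satisfies

$$\mathcal S^+\preceq\Lambda_i^*+\delta(1+\sigma_i)\prod_{j\in\mathbf{Pa}(i)}(1+\xi_j),$$

and by (1) this polynomial has load at most $z$. For $A\cap T=\emptyset$ and $B\subseteq T$, assign the modified circuit of index $A$ to the index $A\cup B$. This is a family at level $t$. The coefficient of $s^{A\cup B}$ in its output is $\pm D_BH_A(\chi)\prod_{i\in B}r_i$. Hence

$$\sum_A\sum_{B\subseteq T}\delta^{|B|}\Pr[D_BH_A(\chi)\ne0]\le\mathcal N_t. \tag{3}$$

Given $\chi$, choose a set $R\subseteq T$ by independent trials.

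- If $\theta'<\theta$, include each $i$ with $\chi_i=1$ with probability $2(1-\theta'/\theta)$.
- Otherwise include each $i$ with $\chi_i=0$ with probability $2(\theta'-\theta)/(1-\theta)$.

Both probabilities are at most $\delta/2$. Replacing $\chi_R$ by fair bits gives a vector $\chi'$ of independent bits with mean $\theta'$.

On the event $\mathcal E_A=\{H_A(\chi)\ne0\}$, let $m_A$ be the degree of $H_A$ in the coordinates $R$, the others being held at $\chi$. By (F1),

$$\sum_A\mathbb E[2^{-m_A};\mathcal E_A]\le a(\theta').$$

On $\mathcal E_A$ some $B\subseteq R$ of size $m_A$ has $D_BH_A(\chi)\ne0$. Given $\chi$ and $H_A$, a fixed $B$ lies in $R$ with probability at most $(\delta/2)^{|B|}$. So (3) gives

$$\sum_A\mathbb E[2^{m_A};\mathcal E_A]\le\mathcal N_t.$$

Since $a(\theta)=\sum_A\Pr[\mathcal E_A]$, the Cauchy–Schwarz inequality completes the proof. □

**Lemma 4** *At the damping level $\theta_1$,*

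$$a(\theta_1)^3\le\mathcal N_t^2\,Z_t.$$

**Proof:** We first bound $a(\theta)$ in terms of a single circuit that uses only the nodes of $W$, and then apply (F2) to that circuit.

*Step 1: expansion in $\chi$.* Let $\omega$ consist of $y$ and the gates of depth less than $t$. Its law is the same in all circuits of the family. For $c\subseteq T$, obtain $X^c\in\{0,1\}^W$ by giving $T$ the values $y\oplus1_c$ and evaluating the shallower gates. Put $F(c)=1[X^c_J=e]$. Both $X^c$ and $F(c)$ are determined by $\omega$.

Suppose each $i\in T$ receives the value $y_i\oplus\chi_ig_i(x)$, where $g_i$ is a Boolean function of the nodes of $W$ that precede $i$. The resulting equations on $W$ have exactly one solution, so the output is

$$\sum_{c\subseteq T}F(c)\prod_{i\in c}\chi_ig_i(X^c)\prod_{i\in T\setminus c}\big(1-\chi_ig_i(X^c)\big).$$

The coefficient of $\chi^B$ in this expression is

$$\sum_{c\subseteq B}(-1)^{|B\setminus c|}F(c)\prod_{i\in B}g_i(X^c). \tag{4}$$

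The damped circuit of index $A$ has this form with $g_i(x,s)=y_i\oplus\tau_i'$. Here we hold $W$ at $x$, evaluate the gates outside $W$ with switches $s$, and then evaluate $\tau'_i$. Writing $M=\prod_{i\in B}g_i$, we obtain

$$D_BH_A(0)=\sum_{c\subseteq B}(-1)^{|B\setminus c|}F(c)\,D_AM(X^c,0), \tag{5}$$

where $D_A$ acts on the switches.

*Step 2: summing over the deep switches.* Fix $\omega$. Then $M$ indicates that the gates $\tau_i'$, $i\in B$, take prescribed values. Apply Lemma 1 with free inputs $x\in\{0,1\}^W$ and $s$. Use the family's polynomials $\Lambda_v$ outside $W$, and the trivial bound $\prod_{j\in\mathbf{Pa}(i)}(1+\xi_j)-1$ for $\tau_i'$. This gives

$$\mathcal S_M\preceq\prod_{i\in B}\Psi_i,\qquad \Psi_i=\prod_{j\in\mathbf{Pa}(i)}(1+\Phi_j).$$

The polynomial $\Psi_i(\xi,\sigma)$ does not depend on $A$, $B$ or $\omega$. It contains $\xi_u$ only for $u\in W$ with $u<i$. Let $w_i(Q)$ be the coefficient of $\xi^Q$ in $\Psi_i(\xi,1)$. The load condition gives $\Phi_j\le z$ at $\xi=z$, $\sigma=1$, so

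$$w_i(\emptyset)\ge1,\qquad\sum_Qw_i(Q)z^{|Q|}\le(1+z)^d\le2. \tag{6}$$

For $Q\subseteq W$ and $b\in\{0,1\}^Q$, define

$$\Gamma_B(Q,b)=\sum_{c\subseteq B}(-1)^{|B\setminus c|}F(c)\,1[X^c_Q=b].$$

Apply Lemma 2 to the set $\{X^c:c\subseteq B\}$ and the function $D_AM(\cdot,0)$. Equation (5) becomes

$$D_BH_A(0)=\sum_{Q\in\mathcal Q}\pm\,D_QD_AM(h^Q,0)\;\Gamma_B(Q,b^Q).$$

Here $|Q|\le|B|$, and $b^Q$ is the complement of $h^Q$ on $Q$. The collection $\mathcal Q$, the points $h^Q$ and the numbers $\Gamma_B$ are determined by $\omega$ and $B$.

Given $\omega$, the factor $D_QD_AM(h^Q,0)$ is nonzero with probability at most the coefficient of $\xi^Q\sigma^A$ in $\prod_{i\in B}\Psi_i$. The sum of these coefficients over $A$ is at most $\sum\prod_{i\in B}w_i(Q_i)$, taken over all ways of writing $Q$ as a disjoint union of possibly empty sets $Q_i$.

Since $H_A(\chi)=\sum_BD_BH_A(0)\chi^B$, the union bound now gives

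$$a(\theta)\le\sum_{B\subseteq T}\theta^{|B|}\sum_{(Q_i,b_i)_{i\in B}}\ \prod_{i\in B}w_i(Q_i)\ \Pr[\Gamma_B(Q,b)\ne0]. \tag{7}$$

The inner sum is over disjoint sets $Q_i$ of total size at most $|B|$ and patterns $b_i\in\{0,1\}^{Q_i}$, whose union is $(Q,b)$.

*Step 3: a single circuit.* Independently for each $i\in T$, draw $(Q_i,b_i)$ from the distribution

$$\pi_i(Q,b)=\frac{w_i(Q)(z/4)^{|Q|}}{\lambda_i},\qquad\lambda_i=\sum_Qw_i(Q)(z/2)^{|Q|}.$$

By (6), $1\le\lambda_i\le2$ and $\mathbb E\,2^{|Q_i|}\le2$. Give node $i$ the gate $y_i\oplus s_i1[x_{Q_i}=b_i]$. Keep the true gates at smaller depths, and make all gates outside $W$ constant. Let $\tilde G$ be the output, and put

$$\nu(\rho)=\sum_{B\subseteq T}\rho^{|B|}\Pr[D_B\tilde G(0)\ne0].$$

For each choice occurring in (7), formula (4) gives $D_B\tilde G(0)=\Gamma_B(Q,b)$. Because the sets have total size at most $|B|$, we also have

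$$\prod_{i\in B}w_i(Q_i)\le(8/z)^{|B|}\prod_{i\in B}\pi_i(Q_i,b_i).$$

Hence $a(\theta)\le\nu(8\theta/z)$.

Now replace $s_i$ by $r_is_i$, with independent bits $r_i$ of mean $\delta$. Gate $i$ then satisfies $\mathcal S^+\preceq\delta(1+\sigma_i)\,\mathbb E\prod_{u\in Q_i}(1+\xi_u)$, which has load at most $4\delta\le z$. Using this circuit for every index gives a family at level $t$, so $\nu(\delta)\le\mathcal N_t$.

The same construction with all $Q_i$ empty has output $F$. Its corresponding sum $\nu_0$ likewise satisfies $\nu_0(\delta)\le\mathcal N_t$.

*Step 4: a random restriction.* Put $\rho=8\theta_1/z=\delta/512$. Let $R$ contain each node of $T$ independently with probability $\rho$. Obtain $\tilde G_R$ and $F_R$ by setting the switches outside $R$ to zero. Then $\nu(\rho)$ is the expected number of monomials of $\tilde G_R$.

Let $\mathcal E$ be the event $\tilde G_R\not\equiv0$. Every value of $\tilde G_R$ equals $F(c)$ for some $c\subseteq R$, so $F_R\not\equiv0$ on $\mathcal E$. On this event let $m$ and $m'$ be the degrees of $\tilde G_R$ and $F_R$. By (F2) and Hölder's inequality,

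$$\nu(\rho)^3\le\mathbb E[8^m;\mathcal E]^3\le\mathbb E[512^m;\mathcal E]\ \mathbb E[2^{m'};\mathcal E]\ \mathbb E[2^{-m'};\mathcal E].$$

Counting a monomial of top degree bounds the first factor by $\nu(512\rho)\le\mathcal N_t$ and the second by $\nu_0(2\rho)\le\mathcal N_t$. By (F1), the third is at most $\Pr[F(c)=1]$ for a uniformly random $c\subseteq R$. This probability is $Z_t$, because $y\oplus1_c$ is uniform and independent of the shallower gates. □

**Lemma 5** *There is $\gamma=\gamma(d,\alpha,\eta)>0$ such that, for all $t\ge0$,*

$$\ln(\mathcal N_t/Z)\le(1-\gamma)^t\,k\ln(2/\eta).$$

**Proof:** Let $\ell_1=\lceil(4/\delta)\ln(1/\theta_1)\rceil$ and $\ell_2=\lceil(4/\delta)\ln(1/(2\eta))\rceil$. The steps allowed in Lemma 3 lead from $\theta_0$ to $\theta_1$ in $\ell_1$ moves, and from $0$ to $\theta_0$ in $\ell_2$ moves. For any family at level $t+1$, Lemmas 3 and 4 give

$$\big(a(\theta_0)/\mathcal N_t\big)^{2^{\ell_1}}\le a(\theta_1)/\mathcal N_t\le(Z_t/\mathcal N_t)^{1/3}.$$

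For the family consisting of the true network, $a(0)=Z_t$ and $a(\theta_0)=Z$. Lemma 3 therefore gives

$$(Z_t/\mathcal N_t)^{2^{\ell_2}}\le Z/\mathcal N_t.$$

Put $\gamma=2^{-\ell_1-\ell_2}/3$ and take the supremum over families. We get $\mathcal N_{t+1}\le\mathcal N_t^{1-\gamma}Z^\gamma$, and the claim follows from (2). □

### 3.4 THE LOCALITY THEOREM

After $O(\log k)$ layers, $\mathcal N_t$ is comparable to $Z$. From there on, first-order sensitivities suffice and the error decays at the rate $\alpha$.

**Theorem 1** *There is a constant $C=C(d,\alpha,\eta)$ with the following property. Take any $(d,\alpha,\eta)$-bounded network, any set $J$ of $k$ nodes, any $0<\epsilon<1$, and any integer*

$$L\ge C\ln(2k)+\frac{\ln(1/\epsilon)}{\ln(1/\alpha)}.$$

*Then every $L$-truncation satisfies*

$$\left|\frac{p_L(x_J=e)}{p(x_J=e)}-1\right|\le\epsilon\qquad\text{for all }e\in\{0,1\}^J.$$

**Proof:** Fix $e$ and let $t=\lceil\gamma^{-1}\ln(k\ln(2/\eta))\rceil$. By Lemma 5, $\mathcal N_t\le3Z$. Let $T$ be the set of nodes of depth $t$.

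Call a circuit *plain* if it has true gates at depths less than $t$, and each other gate is either a random constant or a true gate with some inputs (possibly none) fixed. Its gates satisfy $\mathcal S^+\preceq\Lambda_v^*$. A node $v$ is *pivotal* if forcing $x_v=0$ and forcing $x_v=1$ give different outputs. Let $P_v$ be the supremum, over plain circuits, of the probability that $v$ is pivotal.

For each $i\in T$ choose any plain circuit and replace gate $i$ by $r_is_i$, where $r_i$ is a bit with mean $\delta$. Assign this circuit to the index $\{i\}$, and assign the true network to all other indices. The polynomials $\Lambda_v^*+\delta\sigma_v$ show that this is a family at level $t$. Its term of index $\{i\}$ is $\delta$ times the probability that $i$ is pivotal. Therefore

$$\sum_{i\in T}P_i\le3Z/\delta. \tag{8}$$

Next let $v$ have depth greater than $t$, so that its children have depth at least $t$. In a plain circuit, feed the value $0$ to all gates that read $v$, and then raise it to $1$ for one gate at a time. All these circuits are plain. If $v$ is pivotal, the output changes at the step of some child $i$. At that step $i$ is pivotal, and $D_v\tau_i\ne0$ at the current values of the other inputs of $i$. Those values and the pivotality of $i$ are determined by gates other than $\tau_i$. Hence

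$$P_v\le\sum_{i:\,v\in\mathbf{Pa}(i)}S_{iv}P_i .$$

Iterate this inequality until $T$ is reached; paths that end elsewhere contribute zero. A path from depth $L>t$ to $T$ has at least $L-t$ edges. The products of sensitivities along all paths of length $\ell$ into a given node sum to at most $\alpha^\ell$. With (8), this gives

$$\sum_{v\text{ of depth }L}P_v\le\frac{3\,\alpha^{L-t}}{\delta(1-\alpha)}\,Z. \tag{9}$$

Finally, replace the gates of depth $L$, one at a time, by random constants with the priors of the truncation. All intermediate circuits are plain. The replacement at $v$ can change the output only when $v$ is pivotal. So (9) bounds $|p_L(x_J=e)-Z|$. This bound is at most $\epsilon Z$ once

$$L\ge t+\frac{\ln\big(3/(\delta(1-\alpha)\epsilon)\big)}{\ln(1/\alpha)},$$

which follows from the hypothesis for a suitable $C$. □

## 4 PROBABILISTIC INFERENCE

### 4.1 NETWORKS WITH MULTIPLE PARENTS AND LOOPS

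The algorithm searches breadth-first from $J$ along parent pointers, to the depth $L$ that Theorem 1 gives for error $\epsilon/3$. It makes the nodes of depth $L$ fair roots, and answers the query exactly in the resulting network.

**Theorem 2** *Fix $d\ge2$, $\alpha$ and $\eta$, and let $\kappa=\ln d/\ln(1/\alpha)$. There is a constant $C'$ such that, in any $(d,\alpha,\eta)$-bounded network, a query reduces with accuracy $\epsilon$ to the same query in a network built deterministically in*

$$O\big(k^{C'}\epsilon^{-\kappa}\big)$$

*operations. If the moral graph has treewidth bounded by a constant, as in a polytree, the query is answered within the same bound.*

**Proof:** The truncation has at most $k(1+d+\dots+d^L)\le2kd^L=O(k^{C'}\epsilon^{-\kappa})$ nodes, where $C'=1+C\ln d$. By Theorem 1, the numerator and denominator of the posterior each change by a factor between $1-\epsilon/3$ and $1+\epsilon/3$. Their ratio changes by a factor within $\exp(\pm\epsilon)$.

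The moral graph of the truncation is a subgraph of the original moral graph. For fixed treewidth, a tree decomposition is found in linear time [Bodlaender, 1996], and exact inference takes linearly many operations [Lauritzen and Spiegelhalter, 1988]. □

### 4.2 TREES

For trees we keep the hypotheses and representation of Kozlov and Singh. Each node stores its prior probability and its signed sensitivity to its single parent, and tables may contain zeros. An elementary argument removes a factor $k$ from their bound.

**Theorem 3** *Suppose a tree of binary nodes has sensitivities at most $\alpha<1$ in absolute value and priors with $p(1-p)>\eta$. Then any query whose evidence has positive probability is answered with accuracy $\epsilon$ in $O(kL)$ operations, where $L=\lceil\log_\alpha(\eta\epsilon/8k)\rceil$.*

**Proof:** Mark the nodes of $J$. From each marked node walk $L$ steps toward the root, stopping early if the root is reached. When a node has been entered from two different children, mark it too. The new marks are branching points of the union of the paths from $J$ to the root. So there are fewer than $2k$ walks.

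Call a marked node a *head* if its walk contains no other marked node. Cut each head from its parent and give it its prior distribution. All ancestors of $J$ in the resulting forest have been visited. Exact inference on them takes $O(kL)$ operations [Pearl, 1988].

To bound the error, perform the cuts in order of decreasing distance from the root. Let $v$ be the next head and $u_1,u_2,\dots$ its walk, whose nodes are unmarked. We claim that, in the current forest, every directed path from this walk to $J$ passes through $v$.

Otherwise some such path leaves the walk at a node $u_j$ through another child. Let $w$ be the first marked node after that.

- If $w$ is not a head, its walk reaches a marked node and so passes through $u_j$.
- If $w$ is a head, it has not yet been cut. It is then no farther from the root than $v$, so its walk again reaches $u_j$.

In both cases $u_j$ would be marked, a contradiction.

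If the walk of $v$ ends at the root, the claim shows that the cut does not change the distribution of $x_J$. Otherwise, after summing out $u_1,\dots,u_{L-1}$, the cut replaces the factor $p(x_v\mid x_{u_L})$ by the prior $p(x_v)>\eta$. Sensitivities multiply along a chain, so these differ by at most $\alpha^L\le\eta\epsilon/8k$.

Each cut thus changes every probability $p(x_J)$ by a factor within $\exp(\pm\epsilon/4k)$. All cuts together change it by a factor within $\exp(\pm\epsilon/2)$, and the posterior by a factor within $\exp(\pm\epsilon)$. □

## 5 EXAMPLES

The lower bounds in Examples 1 and 2 concern deterministic algorithms, with $\epsilon\le\alpha/20$. Their networks are bounded whenever $\eta\le(1-\alpha)/2$.

**Example 1** *Can the depth in Theorem 1 or the time in Theorem 3 be reduced in order of magnitude?*

Attach $m=k-1\ge1$ chains of length $\ell$ to a fair query root, and instantiate their ends to $1$. Each node agrees with its parent with probability $(1+\alpha)/2$ or $(1-\alpha)/2$, so all priors are $1/2$. The posterior log-odds are

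$$\sum_{j=1}^m\ln\frac{1+b_j}{1-b_j},\qquad b_j=\pm\alpha^\ell,$$

and changing any one table on chain $j$ reverses the sign of $b_j$.

Take the largest $\ell$ with $m\alpha^\ell\ge5\epsilon$. Then $m\alpha^\ell\le1/4$ and the log-odds lie in $[-1,1]$. On that interval the log-probability has slope above $1/4$.

An algorithm reading fewer than $m\ell/2$ tables leaves half of the signs undetermined. The log-odds can then vary by $2m\alpha^\ell\ge10\epsilon$, and the log-probability by more than $2\epsilon$. A truncation with $L<\ell$ leaves all the signs undetermined.

**Answer:** No. Depth $\log_{1/\alpha}(k/\epsilon)-O(1)$ and time $\Omega(k\log(k/\epsilon))$ are necessary.

**Example 2** *Are the exponent $\kappa$ and the threshold $\alpha=1$ the right ones?*

Take a complete $d$-ary tree of height $\ell$, directed toward the query, with no evidence. Let $f_i=\frac12+\alpha(\bar x-\frac12)$, where $\bar x$ is the mean of the parents. Give each of the $d^\ell$ roots the prior $1/4$ or $3/4$. The query has probability $\frac12+\alpha^\ell(\bar p-\frac12)$, where $\bar p$ is the mean root prior.

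Reading fewer than half of the roots leaves an uncertainty of at least $\alpha^\ell/4$. Taking the largest $\ell$ with $\alpha^\ell\ge10\epsilon$ shows that $\Omega(\epsilon^{-\kappa})$ tables must be read.

For $\alpha>1$, clip the same $f_i$ to $[1/4,3/4]$, and put $p_0=\frac12+\frac1{4\alpha}$. If the parents independently equal $1$ with probability at least $p_0$, the child does so with probability at least $\frac34-\frac{\alpha}{2\sqrt d}$. This exceeds $p_0$ for large $d$. Root priors all equal to $3/4$ thus give a query probability of at least $p_0$ at every height. By symmetry, priors $1/4$ give at most $1-p_0$.

**Answer:** The exponent $\kappa$ is optimal even for polytrees. For every $\alpha>1$, locality fails when $d$ is large enough.

**Example 3** *Can the running time in Theorem 2 be polynomial without a bound on treewidth?*

We use the standard reduction from maximum cut. Given a graph with $N$ vertices, take a fair root for each vertex. Give the two ends of each edge $m$ common children. Each child equals $1$ with probability $\frac12+\frac\alpha4$ if its parents differ, and $\frac12-\frac\alpha4$ otherwise. This network is $(2,\alpha,1/4)$-bounded.

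The probability that all children equal $1$ is a known multiple of $\sum_x\lambda^{m\,\mathrm{cut}(x)}$, where $\lambda=(2+\alpha)/(2-\alpha)$. Choose $m=O(N)$ with $\lambda^m>2^{N+2}$. An estimate within a factor of two then determines the maximum cut. By the chain rule, such an estimate follows from polynomially many queries of inverse-polynomial accuracy.

**Answer:** Not unless $P=NP$. Theorem 1 holds even for posteriors that are hard to compute.

**Example 4** *Outside trees, does a lower bound on the priors suffice in place of one on the tables?*

Let $\beta=\alpha/3$. A *ladder* consists of pairs $(a_j,b_j)$ for $0\le j\le m$. The first pair are fair roots, and the other tables are

$$f_{a_j}=\beta\,1[a_{j-1}=b_{j-1}],\qquad f_{b_j}=\beta\max(a_{j-1},b_{j-1}).$$

A pair can be $(1,1)$ only if the preceding pair is. Take two ladders, numbered $0$ and $1$, and a fair query root $x_q$. Instantiate to $1$ two further nodes with tables $\beta a_m^{(x_q)}$ and $\beta b_m^{(x_q)}$.

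The sensitivities sum to at most $\alpha$ at each node, and the treewidth is bounded. Each pair is $(0,0)$ with probability at least $1/4$, so all priors lie in $[\beta^3/4,1/2]$.

The evidence forces the selected ladder to consist entirely of ones. By symmetry the posterior of $x_q=1$ is $1/2$. Halving any one non-root table of ladder $1$, however deep, changes it to $1/3$, while all priors stay at least $\beta^3/8$.

**Answer:** No. Even with two instantiated nodes, tables at unbounded depth can then affect the answer by a constant.

## DISCUSSION

Several earlier methods avoid examining a whole network for each query. Localized partial evaluation [Draper and Hanks, 1994] computes intervals from a growing set of nodes. Delcher et al. [1996] handle each update or query exactly in time logarithmic in the size of a tree or polytree, after preprocessing all of it. For networks without extreme probabilities, the randomized algorithm of Dagum and Luby [1997] needs no sensitivity bound, but its guarantee is exponential in the number of instantiated nodes.

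The correlation-decay results of Chen et al. [2017] and Chen et al. [2024] assume weak dependence in the distribution being queried, which here is the posterior. Our hypotheses concern only the tables.

The closest analogue of Theorem 1 that we know is the passage from weak mixing to ratio weak mixing for lattice models [Alexander, 1998], which also turns absolute errors into relative ones. Our graphs may grow exponentially, and we know of no earlier logarithmic bound for them under the condition $\alpha<1$.

Theorem 1 also applies to a synchronous Markov chain on $k$ bits whose update tables are $(d,\alpha,\eta)$-bounded. Unroll $L$ steps from a uniform start and let $J$ be the last slice. Every fixed initial state is an $L$-truncation, and the stationary distribution is a mixture of these. So after $O(\log(k/\epsilon))$ steps every transition probability is within a factor $\exp(\pm\epsilon)$ of the stationary probability, with no assumption of reversibility. Marcovici and Taati [2026] obtain logarithmic mixing times for finite regions of positive-rate cellular automata under a different hypothesis, the existence of a stationary Bernoulli measure.

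Several of our tools are adapted from elsewhere. Facts (F1) and (F2) and random restrictions belong to the analysis of Boolean functions. Lemma 1 is a finite-difference form of the method of majorants. Lemma 2 uses the halving argument familiar from learning theory, and the iteration of Lemma 3 imitates a chain of three-circle inequalities. The new parts are the quantity $\mathcal N_t$ and its contraction.

Some questions remain. Our constant $C$ is very large: for fixed $\alpha$ and $\eta$ it is $\exp(O(d\log d))$. We have not determined the best exponent of $k$ in Theorem 2, or what happens at $\alpha=1$. We also leave multiply-valued nodes open, because our gates use the fact that one uniform variable couples all distributions on two values optimally.
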